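\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A short proof of an exponential stability criterion for a class of switched nonlinear functional differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Son and Ngoc proved that a switched nonlinear time-varying functional differential system is globally exponentially stable if each subsystem has a linear majorant that decays at rate $\alpha$ along a positive vector, and the average dwell time exceeds $(\ln\gamma)/\alpha$, where $\gamma$ is the largest componentwise ratio of these vectors. We prove this theorem in full by computing one derivative at one maximum point, with no induction over the switching intervals. An example with time-varying coefficients shows that, for every $\alpha>0$ and $\gamma>1$, the threshold cannot be lowered within this class of systems.
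\end{abstract}

\end{frontmatter}

\section{Introduction}

Switching among stable subsystems can produce instability. A standard remedy, due to Hespanha and Morse \cite{HM}, is to impose a large average dwell time (ADT), so that the decay between switches outweighs the loss at each switch; see also \cite{Lib}. When the subsystems are functional differential equations (FDEs) \cite{Hale}, the estimates are more delicate, since the active subsystem depends on a history produced by other subsystems.

Son and Ngoc \cite[Theorem 1]{SN} established an ADT criterion for a general class of nonlinear time-varying FDEs, in terms of one positive vector $\xi_k$ for each subsystem. Related criteria are given in \cite{TS} for systems with mixed delays and in \cite{SNlin} for linear FDEs. The proof in \cite{SN}, which is the only one we know for the full statement, is an induction over the switching intervals. On each interval it excludes a first crossing of an exponential barrier. It then restores a strict inequality at the next switch by means of an auxiliary parameter, and it distinguishes whether or not the delay window contains a switch. Another common approach to ADT theorems with delay is to apply the scalar Halanay inequality on each interval and iterate, as in \cite[Theorem 5.2]{ZS}. In its usual form this needs a stronger hypothesis (Remark \ref{r:halanay}).

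The aim of this paper is to prove the theorem of \cite{SN} without treating the intervals one at a time. The proof rests on one observation. If the vector of the active subsystem is multiplied by $\gamma^p$ after the $p$-th switch, the resulting weight is \emph{nondecreasing in every component}. A weighted bound on the past therefore remains true with the present weight, however many switches have occurred. It then suffices to look at a point where the weighted solution is largest.

The ingredients are classical. Testing the derivative at an instant when the present state dominates its past is the idea of Razumikhin and Halanay; see \cite{Hal} and \cite[Chapter 5]{Hale}. Weighted maximum norms are standard for positive delay systems; see, e.g., \cite{FCJ}. The factor $\gamma^p$ comes from \cite{HM}, and our weight is essentially the barrier that the induction in \cite{SN} produces. Our contribution is to use the monotonicity of this weight in place of the induction. No comparison theorem, Halanay inequality or stability result for the subsystems is invoked.

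Section 2 contains the theorem and its proof. Section 3 recovers the criteria of \cite{SN} for separable and linear systems. Section 4 gives the example on sharpness, and Section 5 concludes.

We use the following notation. Put $\R_+=[0,\infty)$ and $\underline n=\{1,\dots,n\}$. Absolute values and inequalities of vectors and matrices are taken entrywise, and $x\ll y$ means that $x_i<y_i$ for all $i$. The norm on $\R^n$ is $\|x\|=\max_i|x_i|$. For a fixed $h>0$, the space $\mathcal C=C([-h,0],\R^n)$ carries the supremum norm. For $\varphi\in\mathcal C$, the vector $[\varphi]\in\R^n$ is defined by
\[
[\varphi]_j=\max_{-h\le\theta\le0}|\varphi_j(\theta)|,\qquad j\in\underline n .
\]
A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative, and $\mathcal M(A)$ is obtained from $A$ by replacing the off-diagonal entries with their absolute values. Finally, $J_xf$ is the Jacobian with respect to $x$, and $D^-$ is the ordinary left derivative.

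\section{Main results}

Let $f_k:\R_+\times\R^n\times\mathcal C\to\R^n$, $k\in\underline N$, be continuous. We study the system
\begin{equation}\label{sys}
\dot x(t)=f_{\sigma(t)}(t,x(t),x_t),\quad t\ge0,\qquad x_0=\varphi\in\mathcal C,
\end{equation}
where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h,0]$. The signal $\sigma$ belongs to the set $\Sigma_+$ of right-continuous, piecewise constant maps $\R_+\to\underline N$ with finitely many discontinuities in each bounded interval. We denote these discontinuities by $\tau_1<\tau_2<\cdots$ and put $\tau_0=0$. If $\tau_p$ is the last of these points, $(\tau_p,\tau_{p+1}]$ is read as $(\tau_p,\infty)$.

A solution is a continuous function with $x_0=\varphi$ that satisfies the integrated form of \eqref{sys}. Since each map $t\mapsto f_k(t,x(t),x_t)$ is continuous, a solution satisfies
\begin{equation}\label{left}
D^-x(t)=f_{\sigma(\tau_p)}(t,x(t),x_t),\qquad t\in(\tau_p,\tau_{p+1}],
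\end{equation}
the right endpoint included.

Let $N_\sigma(0,t)$ be the number of discontinuities of $\sigma$ in $(0,t]$. For $\tau_a>0$ and $N_0\ge0$, the set $\Sigma_{\tau_a,N_0}$ consists of the signals $\sigma\in\Sigma_+$ such that
\begin{equation}\label{adt}
N_\sigma(0,t)\le N_0+t/\tau_a\quad\text{for all } t>0 .
\end{equation}

\begin{definition}
The zero solution of \eqref{sys} is globally exponentially stable (GES) over $\Sigma\subset\Sigma_+$ if, for some $M,\lambda>0$, all solutions with $\sigma\in\Sigma$ and $\varphi\in\mathcal C$ satisfy $\|x(t)\|\le Me^{-\lambda t}\|\varphi\|$ for $t\ge0$.
\end{definition}

The assumptions of \cite{SN} are the following, for each $k\in\underline N$.

\medskip
\noindent(A1) $f_k(t,0,0)=0$ for $t\ge0$, and the $k$-th subsystem has a unique global solution for every initial function.

\medskip
\noindent(A2) $f_k$ is continuously differentiable in $x$, and there is a continuous matrix function $A_k(t)=(a_{k,ij}(t))$ with $\mathcal M(J_xf_k(t,x,\varphi))\le A_k(t)$ for all $t,x,\varphi$. In particular, $A_k(t)$ is Metzler.

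\medskip
\noindent(A3) $|f_k(t,0,\varphi)|\le|L_k(t,\varphi)|$ for all $t,\varphi$, where
\[
L_k(t,\varphi)=\int_{-h}^0d_\theta[\eta_k(t,\theta)]\,\varphi(\theta)
\]
is continuous and each $\eta_k(t,\cdot)$ is a normalized $n\times n$ matrix function of bounded variation.

\medskip
\noindent We write $V_k(t)\ge0$ for the matrix of total variations of the entries of $\eta_k(t,\cdot)$ on $[-h,0]$. The following is \cite[Theorem 1]{SN}, with an explicit estimate added.

\begin{theorem}\label{main}
Let {\rm(A1)--(A3)} hold. Suppose that $\alpha>0$ and $\xi_1,\dots,\xi_N\gg0$ satisfy
\begin{equation}\label{cond}
\big(A_k(t)+e^{\alpha h}V_k(t)\big)\xi_k\ll-\alpha\xi_k,\qquad t\ge0,\ k\in\underline N .
\end{equation}
Put $\gamma=\max_{k,l,i}\xi_{k,i}/\xi_{l,i}$, and let $\xi_{\min}$ and $\xi_{\max}$ be the least and the greatest of the numbers $\xi_{k,i}$. Then, for every $\sigma\in\Sigma_+$, every solution of \eqref{sys} satisfies
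\begin{equation}\label{est}
\|x(t)\|\le\frac{\xi_{\max}}{\xi_{\min}}\,\gamma^{N_\sigma(0,t)}e^{-\alpha t}\|\varphi\|,\qquad t\ge0 .
\end{equation}
In particular, the zero solution is GES over $\Sigma_{\tau_a,N_0}$ whenever $N_0\ge0$ and $\tau_a>\tau_*:=(\ln\gamma)/\alpha$.
\end{theorem}

\noindent\textit{Proof.}
By the mean value theorem, for some $r\in(0,1)$,
\[
f_{k,i}(t,x,\varphi)=\sum_{j=1}^n\frac{\partial f_{k,i}}{\partial x_j}(t,rx,\varphi)\,x_j+f_{k,i}(t,0,\varphi).
\]
Multiply by $\sign x_i$ and use (A2), (A3) and the elementary bound $|L_k(t,\varphi)|\le V_k(t)[\varphi]$ for Stieltjes integrals. For all $k,i,t,x,\varphi$ with $x_i\ne0$, this gives
\begin{equation}\label{one}
\sign(x_i)\,f_{k,i}(t,x,\varphi)\le\big(A_k(t)|x|+V_k(t)[\varphi]\big)_i .
\end{equation}

Now fix $\sigma\in\Sigma_+$, a solution $x$ of \eqref{sys}, and $T>0$. Define
\[
w(t)=\begin{cases}\xi_{\sigma(0)},&t\in[-h,0],\\
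\gamma^p\,\xi_{\sigma(\tau_p)},&t\in(\tau_p,\tau_{p+1}],\end{cases}
\qquad\quad q_j(t)=\frac{e^{\alpha t}|x_j(t)|}{w_j(t)},\quad j\in\underline n .
\]
The step function $w$ is left-continuous, and it is nondecreasing because $\xi_k\le\gamma\xi_l$ for all $k,l$. Hence each $q_j$ is upper semicontinuous, and the numbers $q_j(t)$, $j\in\underline n$, $t\in[-h,T]$, have a maximum $m=q_i(s)$.

Suppose that $m>\|\varphi\|/\xi_{\min}$. Then $x_i(s)\ne0$ and $s>0$, say $s\in(\tau_p,\tau_{p+1}]$. Put $k=\sigma(\tau_p)$ and $z=me^{-\alpha s}w(s)$, which is a positive multiple of $\xi_k$. For $t\in[-h,s]$ we have $|x(t)|\le me^{-\alpha t}w(t)\le e^{\alpha(s-t)}z$. Thus
\[
|x(s)|\le z,\qquad |x_i(s)|=z_i,\qquad [x_s]\le e^{\alpha h}z .
\]
As $A_k(s)$ is Metzler, the first two relations give $(A_k(s)|x(s)|)_i\le(A_k(s)z)_i$. Since $w$ is constant on $(\tau_p,s]$, it follows from \eqref{left}, \eqref{one} and \eqref{cond} that
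\begin{align*}
e^{-\alpha s}w_i(s)\,D^-q_i(s)&=\alpha z_i+\sign(x_i(s))\,f_{k,i}(s,x(s),x_s)\\
&\le\big(\alpha z+A_k(s)z+e^{\alpha h}V_k(s)z\big)_i<0 .
\end{align*}
So $q_i>m$ just to the left of $s$, a contradiction.

Therefore $q_j(T)\le\|\varphi\|/\xi_{\min}$ for all $j$. Since $w_j(T)\le\gamma^{N_\sigma(0,T)}\xi_{\max}$ and $T$ is arbitrary, \eqref{est} follows. Finally, \eqref{adt} and $\gamma\ge1$ give
\[
\gamma^{N_\sigma(0,t)}e^{-\alpha t}\le\gamma^{N_0}e^{-\lambda t},\qquad\lambda=\alpha-\frac{\ln\gamma}{\tau_a},
\]
and $\lambda>0$ when $\tau_a>\tau_*$. \hfill$\square$

\begin{remark}{\rm
If all the $\xi_k$ coincide, then $\gamma=1$, and \eqref{est} states that the zero solution is GES over $\Sigma_+$. This is \cite[Theorem 2]{SN}. In the general case, we have not normalized the vectors to $\|\xi_k\|=1$, as the proof in \cite{SN} does, because this can increase $\gamma$. For $\xi_1=(2,2)^\top$ and $\xi_2=(1,4)^\top$ it changes $\gamma$ from $2$ to $4$.}
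\end{remark}

\begin{remark}\label{r:halanay}{\rm
The usual application of the scalar Halanay inequality to the norm $\max_i|x_i|/\xi_i$, for one subsystem with constant $A$ and $V$, requires
\[
\max_i\frac{(A\xi)_i}{\xi_i}+\max_i\frac{(V\xi)_i}{\xi_i}<0 .
\]
For $A=\diag(-1,-3)$ and $V=\diag(0,2)$ the left side equals $1$ for every $\xi\gg0$, although \eqref{cond} holds for small $\alpha>0$. The proof above avoids this loss by using only the row in which the maximum occurs.}
\end{remark}

The proof used (A2) and (A3) only to obtain \eqref{one} with $A_k(t)$ Metzler and $V_k(t)\ge0$. It also applies to any solution on any interval $[-h,T]$ where that solution exists, whether or not it is unique. This gives the following variant.

\begin{theorem}\label{gen}
Let the $f_k$ be continuous and satisfy \eqref{one}, for $x_i\ne0$, with some Metzler matrices $A_k(t)$ and nonnegative matrices $V_k(t)$. Suppose that $\alpha>0$ and $\xi_1,\dots,\xi_N\gg0$ satisfy
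\begin{equation}\label{weak}
\big(A_k(t)+e^{\alpha h}V_k(t)\big)\xi_k\le-\alpha\xi_k,\qquad t\ge0,\ k\in\underline N .
\end{equation}
Then, for every $\sigma\in\Sigma_+$, every solution of \eqref{sys} satisfies \eqref{est} as long as it exists.
\end{theorem}

\noindent\textit{Proof.}
By \eqref{weak}, the strict inequality \eqref{cond} holds with any $\beta\in(0,\alpha)$ in place of $\alpha$. The preceding proof gives \eqref{est} with $\beta$ in place of $\alpha$. Let $\beta\uparrow\alpha$. \hfill$\square$

\medskip
This passage to the limit is standard; it is used, for instance, in \cite{SH}.

\section{Application to separable and linear FDE systems}

In both corollaries below, $\gamma$ and $\tau_*$ are as in Theorem \ref{main}. The first contains \cite[Theorem 3]{SN} and needs no differentiability.

\begin{corollary}
Let $f_k(t,x,\varphi)=F_k(t,x)+G_k(t,\varphi)$ be continuous and satisfy {\rm(A1)}. Assume that $|G_k(t,\varphi)|\le|L_k(t,\varphi)|$, with $L_k$ as in {\rm(A3)}, and that
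\[
\sign(x_i)\,F_{k,i}(t,x)\le(A_k(t)|x|)_i\quad\text{whenever }x_i\ne0,
\]
with $A_k(t)$ Metzler. If \eqref{weak} holds for some $\alpha>0$ and $\xi_k\gg0$, then the zero solution is GES over $\Sigma_{\tau_a,N_0}$ for all $N_0\ge0$ and $\tau_a>\tau_*$.
\end{corollary}

\noindent\textit{Proof.}
Adding the two assumed bounds gives \eqref{one}. Apply Theorem \ref{gen} and \eqref{adt}. \hfill$\square$

\medskip
Next consider, as in \cite[Section 3]{SN}, the linear subsystems
\begin{equation}\label{lin}
\dot x(t)=P_k(t)x(t)+\sum_{r=1}^{R}B_k^r(t)x(t-h_k^r(t))+\int_{-h}^0C_k(t,\theta)x(t+\theta)\,d\theta,
\end{equation}
with continuous coefficients and continuous delays $h_k^r(t)\in[0,h]$.

\begin{corollary}
Suppose that \eqref{weak} holds for some $\alpha>0$ and $\xi_k\gg0$, with
\[
A_k(t)=\mathcal M(P_k(t)),\qquad V_k(t)=\sum_{r=1}^R|B_k^r(t)|+\int_{-h}^0|C_k(t,\theta)|\,d\theta .
\]
Then the switched system with subsystems \eqref{lin} is GES over $\Sigma_{\tau_a,N_0}$ for all $N_0\ge0$ and $\tau_a>\tau_*$.
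\end{corollary}

\noindent\textit{Proof.}
The triangle inequality gives \eqref{one}. Apply Theorem \ref{gen} and \eqref{adt}. \hfill$\square$

\section{Illustrative example}

The weight $w$ allows a loss by the factor $\gamma$ at every switch. The following example shows that this loss can occur.

\begin{example}{\rm
Fix $\alpha>0$ and $\gamma>1$. Let $n=N=2$, $\eta_k=0$ and $f_k(t,x,\varphi)=A_k(t)x$, where
\[
A_1(t)=-(\alpha+e^{-t})I+t\begin{bmatrix}0&0\\ \gamma&-1\end{bmatrix},\qquad
A_2(t)=-(\alpha+e^{-t})I+t\begin{bmatrix}-1&\gamma\\ 0&0\end{bmatrix}.
\]
For $\xi_1=(1,\gamma)^\top$ and $\xi_2=(\gamma,1)^\top$ we have $A_k(t)\xi_k=-(\alpha+e^{-t})\xi_k$. Hence the hypotheses of Theorem \ref{main} hold with the given $\alpha$ and $\gamma$.

Let $\sigma$ alternate between the two subsystems at the times $\tau_p=p\tau_*$. Then $\sigma\in\Sigma_{\tau_a,N_0}$ for all $0<\tau_a\le\tau_*$ and $N_0\ge0$. Take $\varphi\equiv(1,1)^\top$ and put $y(t)=\exp(\alpha t+1-e^{-t})\,x(t)$. On $[\tau_p,\tau_{p+1}]$ one component $u$ of $y$ is constant, and the other component $v$ satisfies $\dot v=t(\gamma u-v)$. Both stay positive, and
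\[
v(\tau_{p+1})=(1-\varepsilon_p)\gamma u+\varepsilon_pv(\tau_p)\ge(1-\varepsilon_p)\gamma u,
\qquad\varepsilon_p=e^{-(p+1/2)\tau_*^2}.
\]
The components exchange roles at each switch, so $\|y(\tau_p)\|\ge\gamma^p\prod_{j<p}(1-\varepsilon_j)$. Since $e^{\alpha\tau_p}=\gamma^p$ and $\sum_j\varepsilon_j<\infty$, we obtain
\[
\|x(\tau_p)\|\ge e^{-1}\prod_{j=0}^\infty(1-\varepsilon_j)>0\qquad\text{for all }p .
\]
Thus the system is not GES over $\Sigma_{\tau_a,N_0}$ for any $\tau_a\le\tau_*$, whereas Theorem \ref{main} shows that it is GES for every $\tau_a>\tau_*$.}
\end{example}

\section{Conclusion}

Under assumptions (A1)--(A3) and condition \eqref{cond}, the ADT criterion of Son and Ngoc follows from the sign of one left derivative at a maximum of the weighted solution. The switching is handled entirely by the monotonicity of the weight. The same argument covers their criteria for a common vector and for separable and linear systems. For $\gamma>1$, the requirement $\tau_a>(\ln\gamma)/\alpha$ is the best one in terms of $\alpha$ and $\gamma$ alone, although a particular system may tolerate faster switching.

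\end{document}
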